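\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathop{\rm Prob}}
\def\U{\mathcal{U}}
\def\K{\mathcal{K}}
\def\Oh{\mathcal{O}}
\def\T{^{\rm T}}
\def\Id{\mathsf{Id}}
\def\su{\mathsf{u}}
\def\supp{\mathop{\rm supp}}
\def\sign{\mathop{\rm sign}}
\def\tr{\mathop{\rm tr}}
\def\res{\mathsf{res}}
\def\err{\mathsf{err}}

\begin{document}

\title{\bf Solving Perturbed Linear Programs with Random Signs:\\
Bounds Polylogarithmic in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract.\quad}
Take any linear program with $n$ variables and $m$ equations whose data
matrix has columns of norm at most one. Add Gaussian noise of standard
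deviation $\sigma\le1$ to the data, reverse the sign constraints at random,
and condition on the result being feasible and bounded. We show that, for
$m/n$ bounded away from $0$ and $1$, the optimal basis is found with
probability $1-\delta$ by $(\ln n/(\sigma\delta))^{\Oh(1)}$ linear system
solves and matrix-vector products in exact arithmetic, whenever this number
is at most $n$. For fixed $\sigma$ and $\delta$ the parallel time is thus
polylogarithmic. The proof introduces a condition number that describes
the optimal basis at all scales.}
\end{quote}

\section{Introduction}

We study the pair of linear programs
\begin{align}
 &\min\ c\T x \quad\mbox{s.t.}\quad Ax=b,\ x\ge0, \tag*{(P)}\\
 &\max\ b\T y \quad\mbox{s.t.}\quad A\T y+s=c,\ s\ge 0, \tag*{(D)}
\end{align}
with data $d=(A,b,c)$, where $A\in\R^{m\times n}$ and $1\le m<n$.

A probabilistic analysis of such a problem usually has two parts. One bounds
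the cost of an algorithm by a condition number, and then one shows that this
number is small on random data. Cheung and Cucker~\cite{CC1} introduced a
condition number $\K(d)$ for the computation of an optimal basis, and
in~\cite{CC3} they proved that $\ln\K(d)$ has expectation $\Oh(\log n)$ for
Gaussian data conditioned on having an optimum. Their main tool is the group
that reverses the signs of the variables.

Estimates of this kind remove the condition number from iteration bounds
but leave a power of the dimension. The average-case bounds for
interior-point methods in~\cite{Ye,AJPY} and the smoothed bound
in~\cite{DST} all contain a factor of at least $\sqrt n$. The bounds
in~\cite{Xiong} for a first-order method on random programs are also
polynomial in the dimensions. For arbitrary data, Lee and Sidford~\cite{LS}
replace $\sqrt n$ by $\sqrt m$, up to logarithms. Jiang, Kyng and
Z\"ocklein~\cite{JKZ} need only logarithmically many matrix inversions, but
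follow each with polynomially many sequential coordinate updates. A
polylogarithmic number of sequential steps is not expected in the worst
case, since linear programming is P-complete~\cite{DLR}.

In this paper we obtain such a bound in a smoothed version of the model
of~\cite{CC3}. We start from an \emph{arbitrary} program, perturb it, and
choose the signs at random. The number of steps needed to find the exact
optimal basis is then polynomial in $\log n$, the signal-to-noise ratio,
$n/\min(m,n-m)$ and the inverse of the failure probability
(Theorem~\ref{th:main}). Random signs are the classical model for the
simplex method, where they give a quadratic number of
pivots~\cite{AM,Todd}, and they also bound the average curvature of the
central path~\cite{DMS}.

Our proof has the two parts described above. The number $\K(d)$ measures how
close the data are to a change of one index of the optimal basis. We
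introduce a condition number $\kappa$ that controls changes of $k$ indices,
for all $k$ at once. We give an algorithm whose number of steps is
polynomial in $\kappa$ and $\log n$ (Theorem~\ref{th:det}), and we show that
$\kappa$ itself, rather than its logarithm, is small. The two sources of
randomness have opposite roles. The signs make the optimal basis a uniformly
random subset, and such a subset has many small singular values and small
basic variables whatever the data. The noise ensures that it does not have
too many.

\section{Statement of the Main Result}

Norms are Euclidean for vectors and spectral for matrices. For
$B\subset\{1,\dots,n\}$, $A_B$ consists of the columns $a_i$ of $A$ with
$i\in B$, and $B^c$ is the complement of $B$. We write $v^+$ for the
entrywise positive part of $v$, and
$$
 M_d=\begin{pmatrix}c\T&0\\ A&b\end{pmatrix},\qquad
 \alpha=\frac{\min(m,n-m)}{n}.
$$
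A set $B$ of $m$ indices is an \emph{optimal basis} if $A_B$ is invertible,
$A_B^{-1}b\ge0$ and $c-A\T A_B^{-\rm T}c_B\ge0$. As in~\cite{CC3}, $\U$ is
the set of data with exactly one optimal basis. Up to a null set, these are
the data for which (P) is feasible and bounded. A vector
$\su\in\{-1,1\}^n$ acts by $\su(d)=(AD_\su,b,D_\su c)$, where $D_\su$ is the
diagonal matrix with diagonal $\su$. This amounts to replacing $x_i\ge0$ by
$\su_ix_i\ge0$.

\begin{definition}
We write $d\sim\mathcal S(\bar d,\sigma)$ if $d=\su(\bar d+\sigma g)$, where
$\bar d$ is fixed, the triple $g$ has independent standard normal entries,
and $\su$ is uniform on $\{-1,1\}^n$ and independent of $g$. The
\emph{signal-to-noise ratio} is
$\Lambda=1+\|M_{\bar d}\|/(\sigma\sqrt n)$.
\end{definition}

We compute with real numbers, allowing comparisons and square roots. A
\emph{step} consists of a bounded number of entrywise vector operations,
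inner products and products by $A$ or $A\T$, and at most one solution of a
linear system with a matrix
\begin{equation}\label{eq:matrix}
 A_GA_G\T+\gamma^2\Id,\qquad G\subset\{1,\dots,n\},\quad 1/n\le\gamma\le1 .
\end{equation}

\begin{theorem}\label{th:main}
There are an absolute constant $C$ and a deterministic algorithm with the
following property. Let $\bar d$ be arbitrary, $\sigma>0$ and
$0<\delta\le1/2$, and suppose that
$$
 Q:=\Big(\frac{\Lambda\ln n}{\alpha\delta}\Big)^{C}\le n .
$$
Let $d\sim\mathcal S(\bar d,\sigma)$. Conditioned on $d\in\U$, with
probability at least $1-\delta$ the algorithm, given $d,\sigma,\Lambda$ and
$\delta$, returns the optimal basis of $d$ in at most $Q$ steps. These steps
involve only $\Oh(\log n)$ different matrices~\eqref{eq:matrix}.
\end{theorem}

\begin{remark}
If the columns of $M_{\bar d}$ have norm at most $1$, then
$\Lambda\le1+\sqrt2/\sigma$. The model of~\cite{CC3} is the case $\bar d=0$.
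A matrix is inverted in parallel time $\Oh(\log^2n)$~\cite{Csanky}, so the
algorithm runs in parallel time $\Oh(Q\log n+\log^3n)$ on polynomially many
processors.
\end{remark}

\begin{remark}
The exponent $C$ is large and we have not tried to reduce it. The dependence
on $1/\sigma$ is polynomial, whereas in~\cite{DST} it is logarithmic. Our
proof needs both the noise and the random signs, and we do not analyze
rounding errors.
\end{remark}

\section{Proof of the Main Result}

\subsection{A condition number for all scales}

We homogenize (P) and (D) separately. A \emph{primal vector} is
$p=(x,\tau)\in\R^n\times\R$ and a \emph{dual vector} is
$q=(s,y,\theta)\in\R^n\times\R^m\times\R$. Put
\begin{align*}
 r(p)&=Ax-\tau b, & \partial(p)&=|\tau|+|c\T x|,\\
 r(q)&=s+A\T y-\theta c, & \partial(q)&=|\theta|+|b\T y| .
\end{align*}
Expanding the right-hand side shows that, for all $p$ and $q$,
\begin{equation}\label{eq:id}
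 x\T s=\theta\,c\T x-\tau\,b\T y+x\T r(q)-y\T r(p).
\end{equation}

Let $d\in\U$ have optimal basis $B$. Let $p^*=(x^*,\tau^*)$ and
$q^*=(s^*,y^*,\theta^*)$ be obtained by appending a $1$ to the basic
solutions of (P) and (D) and normalizing to unit length. Put
$\xi^*=x^*+s^*$.

Most arguments apply to both \emph{sides}, primal and dual. We then write
$\zeta$ for $p$ or $q$, $z$ for its part $x$ or $s$, and $I$ for $B$ or
$B^c$, respectively. The \emph{support} of $\zeta$ is that of $z$. Thus
$\zeta^*$ is supported on $I$ and $r(\zeta^*)=0$. Define
$$
 \ell(\zeta)=\sum_{i\notin I}z_i\xi^*_i,\qquad
 |\zeta|_\gamma=\sqrt\gamma\,\|\zeta\|+\frac{\|r(\zeta)\|}{\sqrt\gamma},
$$
so that $\ell(p)=x\T s^*$ and $\ell(q)=s\T x^*$.

\begin{definition}
Let $\kappa\ge2$. A triple $d\in\U$ with $\|M_d\|\le1$ is
\emph{$\kappa$-regular} if the following hold on both sides.
\begin{description}
\item[(R1)] If $1/n\le\gamma\le1$, $|F|\le\gamma n$ and $\zeta$ is supported
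on $I\cup F$, then $\|z_F\|+\partial(\zeta)\le\kappa|\zeta|_\gamma$.
\item[(R2)] We have $\alpha\ge1/\kappa$ and
$\tau^*,\theta^*\ge1/(\kappa\sqrt n)$. For each $j$, the $j$th smallest entry
of $\xi^*$ is at least $j/(\kappa n^{3/2})$.
\item[(R3)] If $\|\zeta\|=1$ and $z\ge0$, then
$\|\zeta-\zeta^*\|\le\kappa\big(\|r(\zeta)\|^{1/2}+\ell(\zeta)^{1/3}\big)$.
\end{description}
\end{definition}

The least such $\kappa$ is our condition number. Condition (R1) says that
vectors with small residual do not concentrate on few coordinates. With
$F=\emptyset$ and $\gamma=1/n$ it gives
\begin{equation}\label{eq:small}
 \partial(p^*),\ \partial(q^*)\le\kappa/\sqrt n .
\end{equation}

\begin{theorem}\label{th:det}
There are an absolute constant $C_1$ and an algorithm that, given $\kappa$
with $\ln n\le\kappa\le n^{1/C_1}$ and a $\kappa$-regular triple, finds its
optimal basis in at most $\kappa^{C_1}$ steps, which involve $\Oh(\log n)$
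different matrices.
\end{theorem}

\subsection{The algorithm}

In this subsection we assume the hypotheses of Theorem~\ref{th:det}. We write
$X\lesssim Y$ for $X\le\kappa^{c}Y$ with $c$ an absolute constant. We choose
integers $L_0\le L\le N$ in this order, each a sufficiently large fixed power
of $\lceil\kappa\rceil$, and we choose $C_1$ last. Hidden exponents never
depend on $L$ or $N$.

A \emph{state} is a pair $(p,q)$ with $x,s\ge0$ and $x\T s=0$. Its error and
residual are
$$
 \err=\|p-p^*\|+\|q-q^*\|,\qquad \res=\|r(p)\|+\|r(q)\|,
$$
and its \emph{wrong set} is the symmetric difference
$W=B\,\triangle\,\supp x$. Both $p$ and $q$ are supported on the respective
set $I\cup W$. We \emph{normalize} a state by dividing $p$ and $q$ by their
norms. A normalized state is \emph{$\rho$-accurate} if $\err\le\rho$ and
$\res\le\rho^2$. By (R2), every index set $F$ satisfies
\begin{equation}\label{eq:count}
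 (|F|/n)^3\lesssim\|\xi^*_F\|^2 .
\end{equation}

\begin{lemma}\label{l:wrong}
Let $\max(\rho,1/n)\le\gamma\le1$ and consider a state with $\err\le13\rho$
and $\res\le13\gamma\rho$. Then $|W|\lesssim n(\gamma\rho^2)^{1/3}$.
Moreover, on both sides and for all $|F|\le\gamma n$,
$$
 \|\xi^*_W\|+\|(z-z^*)_F\|+\partial(\zeta-\zeta^*)\lesssim\sqrt\gamma\,\rho .
$$
\end{lemma}

\begin{proof}
Apply (R1) to $\zeta-\zeta^*$ and $W\cup F$ at the scale
$\gamma'=\min(1,\gamma+|W|/n)$. This gives
$\|(z-z^*)_{W\cup F}\|+\partial(\zeta-\zeta^*)\lesssim\sqrt{\gamma'}\rho$.
For $i\in W$, the number $\xi^*_i$ equals $|x_i-x^*_i|$ or $|s_i-s^*_i|$.
Hence
$$
 (|W|/n)^3\lesssim\|\xi^*_W\|^2\lesssim(\gamma+|W|/n)\rho^2 .
$$
Since $\rho\le\gamma$, this forces $\gamma'\lesssim\gamma$, and the claims
follow.
\end{proof}

Taking $\gamma=1/n$, we can fix $L_0$ so that a $\rho$-accurate state with
$\rho\le1/(L_0n)$ has $W=\emptyset$. The algorithm computes a $1/L$-accurate
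state, halves $\rho$ until $\rho\le1/(L_0n)$, and returns $\supp x$.

\begin{lemma}\label{l:start}
A $1/L$-accurate state can be found in $\Oh(N)$ steps.
\end{lemma}

\begin{proof}
Start from $x=(1,\dots,1)/\sqrt n$ and $y=-Ax$, and apply $N$ times the maps
$$
 x\mapsto(x-A\T Ax)^+,\qquad y\mapsto y-A(A\T y)^+ .
$$
They decrease $\|x\|^2$ by at least $\|Ax\|^2$ and $\|y\|^2$ by at least
$\|(A\T y)^+\|^2$. We can therefore select iterates $x$ and $y$, of norm at
most $1$, with $\|Ax\|,\|(A\T y)^+\|\le N^{-1/2}$.

Initially $x\T x^*=\|x^*\|_1/\sqrt n$ and
$y\T y^*\ge\|s^*\|_1/\sqrt n-\theta^*$, and both are $\gtrsim1$ by (R2).
Since $Ax^*=\tau^*b$ and $A\T y^*\le\theta^*c$, one iteration lowers these
products by at most $\tau^*$ and $\theta^*$. By~\eqref{eq:small} and
$n\ge\kappa^{C_1}$, the selected iterates have norm $\gtrsim1$.

Set $\tau=\theta=0$ and $s=(-A\T y)^+$. By~\eqref{eq:id},
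$x\T s\le2N^{-1/2}$. Subtracting the entrywise minimum of $x$ and $s$ from
both yields a state with $\res\lesssim N^{-1/4}$. For this state
\eqref{eq:id} gives
$$
 \ell(p)=\theta^*c\T x-r(p)\T y^*,\qquad \ell(q)=-\tau^*b\T y+r(q)\T x^*,
$$
and both are $\lesssim N^{-1/4}$. After normalization (R3) gives
$\err\lesssim N^{-1/12}$, which suffices for large $N$.
\end{proof}

We now describe a \emph{phase}. Its input is a $\rho$-accurate state
$(p^0,q^0)$ with $1/(L_0n)<\rho\le1/L$. Put
$$
 \gamma=L\rho,\qquad h=\rho^{3/2}/N^3,\qquad G=\supp x^0 .
$$
We may assume that $\gamma n\ge4$. For fixed $(\tau,\theta)$ and
$a=(x^a,y^a)\in\R^{n+m}$ there is a unique state with
\begin{equation}\label{eq:prox}
 r(p)=-\gamma(y-y^a),\qquad r(q)=\gamma(x-x^a),
\end{equation}
and it depends continuously on $(\tau,\theta)$. Indeed, eliminating $y$
leaves a linear complementarity problem with the positive definite matrix
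$\gamma\Id+A\T A/\gamma$. Write $Ta=(x,y)$. This is the iteration of the
proximal method of multipliers~\cite{Rock}. Any two states satisfy
$(x-x')\T(s-s')\le0$. Applying~\eqref{eq:id} to their difference gives the
usual inequality
\begin{equation}\label{eq:firm}
 \|Ta-Ta'\|^2+\|(a-Ta)-(a'-Ta')\|^2\le\|a-a'\|^2 .
\end{equation}

The phase tries each point of a grid of mesh at most $h$ in the rectangle
$$
 \tau,\theta\in\Big[\frac1{\kappa\sqrt n},\frac{\kappa}{\sqrt n}\Big],\qquad
 |\tau-\tau^0|,\ |\theta-\theta^0|\le L\rho^{3/2}.
$$
The grid has $\Oh(L^2N^6)$ points. For each of them we apply $T$
approximately $N$ times, starting from $(x^0,y^0)$ and using the procedure of
Lemma~\ref{l:inner}. We return the normalization of the first state obtained
that passes the test
\begin{equation}\label{eq:test}
\begin{gathered}
 \|p-p^0\|+\|q-q^0\|\le12\rho,\qquad \res\le\rho^2/L,\\
 |x\T r(q)|+|y\T r(p)|\le\big(\rho^3+\rho^{3/2}n^{-1/2}\big)/L .
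\end{gathered}
\end{equation}
Call $(\tau,\theta)$ \emph{good} if $|\tau-\tau^*|,|\theta-\theta^*|\le h$.
By~\eqref{eq:small}, (R2) and Lemma~\ref{l:wrong} at the scale
$\max(\rho,1/n)\lesssim\rho$, the rectangle contains $(\tau^*,\theta^*)$. So
some grid point is good. Put $a^*=(x^*,y^*)$.

After pivoting on $G$, problem~\eqref{eq:prox} has a sparse solution and is
well conditioned on sparse vectors. The next lemma exploits this, in the
spirit of homotopy methods for sparse recovery~\cite{XZ}.

\begin{lemma}\label{l:inner}
There is a procedure of $\lesssim1$ steps, using only the matrix
$A_GA_G\T+\gamma^2\Id$, that always returns a state with the given
$(\tau,\theta)$. If $(\tau,\theta)$ is good and
$\|a-a^*\|,\|Ta-a^*\|\le2\rho$, this state is within $n^{-10}$ of the solution
of~\eqref{eq:prox}.
\end{lemma}

\begin{proof}
Put $v=(s_G,x_{G^c})$ and $w=(x_G,s_{G^c})$, both indexed by
$\{1,\dots,n\}$. Given $v$, the linear equations~\eqref{eq:prox} determine $y$
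and $w=w(v)$ in one step. With $\beta=10\kappa^2$, iterate
$$
 v^0=0,\qquad v^{j+1}=\big(v^j-w(v^j)/\beta\big)^+ .
$$
The exact state corresponds to a fixed point $\bar v$. Let $W_0$ and
$\bar W$ be the wrong sets of $(p^0,q^0)$ and of the exact state.

Consider a change $\dot v$ of $v$ supported on a set $F\supset W_0$ with
$|F|\le\gamma n$. Dots denote the induced changes. By~\eqref{eq:id},
$$
 e:=\dot v\T\dot w=\gamma(\|\dot x\|^2+\|\dot y\|^2).
$$
The vectors $\dot p$ and $\dot q$ are supported on $I\cup F$.
By~\eqref{eq:prox} they satisfy $|\dot p|_\gamma^2\le2e$ and
$|\dot q|_\gamma^2\le8e$. So (R1) gives
$\|\dot v\|^2+\|\dot w_F\|^2\le\beta e$. It follows that
\begin{equation}\label{eq:contr}
 \|\dot w_F\|\le\beta\|\dot v\|,\qquad
 \|\dot v-\dot w_F/\beta\|^2\le(1-\beta^{-2})\|\dot v\|^2 .
\end{equation}

The exact state has $\res\le6\gamma\rho$. Since
$\|s-s^*\|\le\|r(q)\|+2\rho+h$, it has $\err\le10\rho+3h$. By
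Lemma~\ref{l:wrong}, the set $F_0=W_0\cup\bar W$, which supports $\bar v$, has
size $\lesssim L^{-2/3}\gamma n$, and $\|\bar v\|\lesssim\sqrt\gamma\rho$.

Suppose that $v^j$ is supported on $F_j\supset F_0$, that
$|F_j|\le\gamma n/2$, and that $\|v^j-\bar v\|\le\|\bar v\|$. Let
$J=\{i\notin F_j: w_i(v^j)<0\}$, and take $J'\subset J$ of size
$\min(|J|,\lfloor\gamma n/2\rfloor)$. For $i\notin W_0$, the value of the
variable $w_i$ in $(p^*,q^*)$ is $\xi^*_i$. Hence~\eqref{eq:contr} and
Lemma~\ref{l:wrong} give
$$
 \|\xi^*_{J'}\|\le\|(w(v^j)-w(\bar v))_{J'}\|+\|(w(\bar v)-\xi^*)_{J'}\|
 \lesssim\sqrt\gamma\,\rho .
$$
By~\eqref{eq:count}, $|J'|\lesssim L^{-2/3}\gamma n$, so $J'=J$ for large $L$.
Now $v^{j+1}$ is supported on $F_{j+1}=F_j\cup J$, and by~\eqref{eq:contr},
$$
 \|v^{j+1}-\bar v\|^2\le(1-\beta^{-2})\|v^j-\bar v\|^2 .
$$

For large $L$ the bound $|F_j|\le\gamma n/2$ persists for
$\lceil50\beta^2\ln n\rceil\lesssim1$ iterations. After these
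$\|v^j-\bar v\|\le n^{-20}$, and $e\le\beta\|\dot v\|^2$ bounds the errors in
$x,y,s$ by $n^{-15}$. Finally, replace $(x,s)$ by $((x-s)^+,(s-x)^+)$.
\end{proof}

\begin{lemma}\label{l:sound}
If a state with $(\tau,\theta)$ in the rectangle passes~\eqref{eq:test}, its
normalization is $\rho/2$-accurate.
\end{lemma}

\begin{proof}
We have $\err\le13\rho$. Put $\lambda=\tau/\tau^*$ and
$\mu=\theta/\theta^*$; both lie in $[\kappa^{-2},\kappa^2]$. By
Lemma~\ref{l:wrong} at the scale $\max(\rho,1/n)$ and by (R2),
$$
 |\lambda-1|+|\mu-1|\lesssim\min(1,\sqrt n\,\rho^{3/2}).
$$
Apply~\eqref{eq:id} to $p-\lambda p^*$ and $q-\mu q^*$, whose last components
vanish. We get
$$
 \mu\ell(p)+\lambda\ell(q)=(y-\mu y^*)\T r(p)-(x-\lambda x^*)\T r(q).
$$
Write $x-\lambda x^*=(1-\lambda)x+\lambda(x-x^*)$, and likewise for $y$.
Then~\eqref{eq:test} gives $\ell(p)+\ell(q)\lesssim\rho^3/L$. Since
$\|p\|,\|q\|\ge1/2$, the normalized state has $\res\le2\rho^2/L$ and, by
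(R3), $\err\lesssim L^{-1/3}\rho$.
\end{proof}

\begin{lemma}\label{l:complete}
If $(\tau,\theta)$ is good, one of the $N$ states computed for it
passes~\eqref{eq:test}.
\end{lemma}

\begin{proof}
We first bound $g=\|Ta^*-a^*\|$. Suppose that $g\le\rho$. Then
Lemma~\ref{l:wrong} applies to the state that defines $Ta^*$.
Using~\eqref{eq:id} on its difference with $(p^*,q^*)$ gives
$$
 \gamma g^2\le h\big(|c\T(x-x^*)|+|b\T(y-y^*)|\big)\lesssim h\sqrt\gamma\rho .
$$
Thus $g^2\lesssim\rho^2/N^3$, and $g\le\rho/(2N)$. Since $g$ is continuous in
$(\tau,\theta)$ and vanishes at $(\tau^*,\theta^*)$, this bound holds at every
good point.

Let $a_0,\dots,a_N$ be the computed iterates. By~\eqref{eq:firm} and
induction, $\|a_j-a^*\|\le\rho+j\rho/N$, and Lemma~\ref{l:inner} applies at
each iteration. Also by~\eqref{eq:firm},
$$
 \|a_{j+1}-a^*\|^2\le\|a_j-a^*\|^2-\|(a_j-Ta_j)-(a^*-Ta^*)\|^2+5\rho^2/N .
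$$
Summing, we find $j<N$ with $\|a_j-Ta_j\|\le3\rho/\sqrt N$. Put
$\varepsilon=L/\sqrt N$. The state $(p,q)$ computed from $a_j$ has
$\err\le11\rho$ and $\res\le5\varepsilon\rho^2$. For large $N$ it satisfies the
first two conditions in~\eqref{eq:test}.

Lemma~\ref{l:wrong} at the scale $\max(\rho,1/n)$ gives $|W|\lesssim\rho n$
and $\partial(\zeta-\zeta^*)\lesssim\rho^{3/2}$. So~\eqref{eq:id}, applied to
$p-p^*$ and $q-q^*$, gives
$$
 \ell(p)+\ell(q)\lesssim h\rho^{3/2}+\rho\cdot\res\lesssim\varepsilon\rho^3 .
$$
Let $\hat q=q/\|q\|$. By (R3), $\|\hat q-q^*\|\lesssim\varepsilon^{1/3}\rho$,
and then by (R1), $\partial(\hat q-q^*)\lesssim\varepsilon^{1/3}\rho^{3/2}$.
Identity~\eqref{eq:id} for $(p^*,q)$ yields
$$
 x\T r(q)=(x-x^*)\T r(q)+\ell(q)+\big(\tau^*b\T y-\theta\,c\T x^*\big).
$$
The first two terms are $\lesssim\varepsilon\rho^3$ in absolute value. The
last is linear in $q$ and vanishes at $q^*$, so its absolute value is at most
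$$
 \|q\|\,\partial(p^*)\,\partial(\hat q-q^*)
 \lesssim\varepsilon^{1/3}\rho^{3/2}n^{-1/2}.
$$
The product $y\T r(p)$ is bounded symmetrically, using $(p,q^*)$. For large
$N$ the last condition in~\eqref{eq:test} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:det}]
Lemmas~\ref{l:start}, \ref{l:sound} and~\ref{l:complete} show that the
algorithm returns $B$. There are at most $1+\log_2n$ phases. Each uses one
matrix and $\lesssim L^2N^7$ steps.
\end{proof}

\subsection{The group action}

The following is a reformulation of Lemma~2 of~\cite{CC3}.

\begin{lemma}\label{l:group}
Let $d=\su(d')$ with $d'=\bar d+\sigma g$. Conditioned on $d\in\U$, the triple
$d'$ keeps its distribution, and the optimal basis of $d$ is uniform among the
sets of size $m$ and independent of $d'$.
\end{lemma}

\begin{proof}
Almost surely every set $B$ of size $m$ is a basis of $d'$ with nonzero basic
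variables and nonzero reduced costs. The action of $\su$ multiplies these $n$
numbers by the $\su_i$. So exactly one $\su$ makes $B$ optimal, and $B$ is
then the only optimal basis. Given $d'$, each $B$ thus has probability
$2^{-n}$.
\end{proof}

For unsigned data and any basis $B$ we define $\zeta^*$ and $\xi^*$ as before,
now with entries of either sign. The action of $\su$ multiplies $z$ by $D_\su$
and preserves supports, $\|\zeta\|$, $\|r(\zeta)\|$ and $\partial(\zeta)$. We
may therefore work with unsigned data and a uniformly random $B$.

The next two lemmas use no noise. In both, the data are fixed and generic,
$\|M_d\|\le1$, and $B$ is uniform. For $\mu>0$ put
$$
 \nu(B)=\mu^2\tr(A_BA_B\T+\mu^2\Id)^{-1},
$$
a smoothed count of the singular values of $A_B$ below $\mu$.

\begin{lemma}\label{l:many}
Let $1\le l\le m/12$ be an integer and $\mu=12l/\sqrt{m(n-m)}$. Then
$\Prob\{\nu(B)\le2l\}\le2^{-l}$.
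\end{lemma}

\begin{proof}
For $i\in B$ put $B'=B\setminus\{i\}$ and
$f_i=a_i\T(A_{B'}A_{B'}\T+\mu^2\Id)^{-1}a_i$. The Sherman--Morrison formula
gives
$$
 \nu(B)=\sum_{i\in B}\frac1{1+f_i},\qquad \nu(B)\le\nu(B')\le\nu(B)+1 .
$$
If $\nu(B)\le j\le m/4$, then $f_i\ge m/(4j)$ for at least half of the
$i\in B$.

Now choose $i$ uniformly in $B$. Given $B'$, the index $i$ is uniform outside
$B'$. Since $\|A\|\le1$, the conditional mean of $f_i$ is at most
$\nu(B')/(\mu^2(n-m))$. By Markov's inequality,
$$
 \tfrac12\Prob\{\nu(B)\le j\}\le
 \frac{4j(j+1)}{\mu^2m(n-m)}\,\Prob\{\nu(B)\le j+1\}.
$$
For $j=2l,\dots,3l-1$ the fraction is at most $1/4$. Chaining these $l$
inequalities proves the claim.
\end{proof}

On each side, let $S_k\subset I$ consist of the $k$ indices with the smallest
$|z^*_i|$.

\begin{lemma}\label{l:near}
Let $0<\varepsilon<1$ and $1\le k\le\varepsilon\alpha n$. On each side, with
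probability at least $1-2\varepsilon$, all $i\in S_k$ satisfy
$|z^*_i|\le9k/(\varepsilon\alpha n)^{3/2}$.
\end{lemma}

\begin{proof}
Choose $j\notin I$ uniformly and condition on $J=I\cup\{j\}$. Then $j$ is
uniform in $J$. The vectors supported on $J$ with zero residual form a plane.
For $i\in J$, represent the functional $z_i$ on this plane by a vector $v_i$.
Then $\sum\|v_i\|^2\le2$, and $\zeta^*$ is a unit vector of the plane
orthogonal to $v_j$.

Discard the indices with $\|v_i\|^2>2/(\varepsilon|J|)$. Divide the set of
lines through the origin into $K=\lfloor\varepsilon|J|/k\rfloor$ equal
sectors, and discard the indices in sectors that contain at most $k$ of the
remaining $v_i$. In all, at most $2\varepsilon|J|$ indices are discarded. If
$j$ is kept, then $k$ other indices satisfy
$|z_i^*|\le(\pi/K)\sqrt{2/(\varepsilon|J|)}$. Now use
$K\ge\varepsilon|J|/(2k)$ and $|J|\ge\alpha n$.
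\end{proof}

\subsection{Probabilities}

Divide the data by $10\Lambda\sigma\sqrt n$. The unsigned data matrix $M$ then
has a mean $\bar M$ of norm at most $1/10$. Its entries, apart from the zero
corner, are independent Gaussians of variance $\varsigma^2/n$, where
$\varsigma=1/(10\Lambda)$. By the standard tail bound for the norm of a
Gaussian matrix, $\|M\|\le1$ with probability at least $1-e^{-n}$.

From now on $\lesssim$ hides fixed powers of
$\kappa_0=\Lambda\ln n/(\alpha\delta)$, and $n\ge\kappa_0^C$ with $C$ chosen
last. We call an event \emph{likely} if it fails with probability at most
$\delta/20$. Each lemma below holds on the intersection of $\{\|M\|\le1\}$, the
likely events introduced before it, and those in its own proof. We use
Anderson's inequality~\cite{And}: adding a fixed vector to a centered Gaussian
vector makes every seminorm of it stochastically larger.

\begin{lemma}\label{l:R1}
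On a likely event, {\rm(R1)} holds with $\kappa\lesssim1$.
\end{lemma}

\begin{proof}
It suffices to treat $\gamma=k/n$ with $k$ an integer. Let
$l=\lceil100k\ln n\rceil$. If $l>m/12$, then $\gamma\gtrsim1$ and the claim is
trivial. Otherwise take $\mu\lesssim\gamma$ as in Lemma~\ref{l:many}, so that
$\nu(B)>2l$ except with probability $2^{-l}$.

Fix $B$ and a set $F$ with $|F|\le k$. On the primal side let
$Z=[A_{B\cup F},-b]$, acting on $\eta=(x_{B\cup F},\tau)$. Let $V$ be spanned
by the vectors representing $\tau$, $c\T x$ and $x_i$ for $i\in F$. On the dual
side let $Z=[A_{B\setminus F}\T,-c_{B\setminus F}]$, acting on
$\eta=(y,\theta)$. Let $V$ be spanned by the vectors representing $\theta$,
$b\T y$ and $a_i\T y-\theta c_i$ for $i\in F$. In both cases $V$ is independent
of $Z$ and $\dim V\le k+2$. For $\zeta$ supported on $I\cup F$ we have
\begin{equation}\label{eq:red}
 \|Z\eta\|\le\|r(\zeta)\|,\qquad
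 \|z_F\|+\partial(\zeta)\le3\|\eta_V\|+\|r(\zeta)\|,
\end{equation}
where $\eta_V$ is the orthogonal projection of $\eta$ onto $V$.

Let $Z_2$ be the restriction of $Z$ to $V^\perp$ and put
$H=\mu^2(Z_2Z_2\T+\mu^2\Id)^{-1}$. Minimizing over the component of $\eta$ in
$V^\perp$ gives
\begin{equation}\label{eq:schur}
 \|Z\eta\|^2+\mu^2\|\eta\|^2\ge\|H^{1/2}Z\eta_V\|^2 .
\end{equation}
The sum of $\sigma_j^2/(\sigma_j^2+\mu^2)$ over the singular values of a
matrix does not increase under restriction or deletion of rows, and it
increases by at most $1$ when a column is added. Hence
$\tr H\ge\nu(B)-k-1$, and we need only consider the case $\tr H\ge l$.

Condition on $V$ and $Z_2$. For a unit vector $v\in V$, the vector $Zv$ is
still Gaussian with covariance $(\varsigma^2/n)\Id$. Put
$X=n\|H^{1/2}Zv\|^2/\varsigma^2$. The eigenvalues of $H$ lie in $[0,1]$, so
$$
 \E\,e^{-X/2}\le\det(\Id+H)^{-1/2}\le2^{-l/2},\qquad
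 \Prob\{X\le l/4\}\le e^{-l/5}.
$$
Take a union bound over a $1/n$-net of the unit sphere of $V$, of size at most
$(3n)^{k+2}$, and then over $F$, $k$ and the two sides. Since $\|Z\|\le1$, on
a likely event we have $\|H^{1/2}Zv\|^2\ge\varsigma^2l/(16n)\gtrsim\gamma$ for
all unit $v\in V$. Combine this with~\eqref{eq:red} and~\eqref{eq:schur}.
\end{proof}

\begin{lemma}\label{l:R2}
On a likely event, $\|A_B^{-1}\|\lesssim n$ and {\rm(R2)} holds for the
numbers $|\xi_i^*|$ with $\kappa\lesssim1$.
\end{lemma}

\begin{proof}
An $m\times m$ matrix $X$ with independent Gaussian entries of variance
$\sigma_0^2$ and any means satisfies
$\Prob\{\|X^{-1}\|\ge t\}\le2.35\sqrt m/(\sigma_0t)$, see~\cite{SST}. This
gives the first claim.

For any $y$ and any $|F|\le\gamma n$, apply (R1) to $q=(s,y,0)$, where $s=0$
on $B\setminus F$ and $s=-A\T y$ elsewhere. This gives
\begin{equation}\label{eq:R1y}
 \|A_F\T y\|+|b\T y|\lesssim\sqrt\gamma\|y\|+\|A_{B\setminus F}\T y\|/\sqrt\gamma .
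\end{equation}
Take $\gamma=1/n$, $F=\emptyset$ and $y=A_B^{-\rm T}w$ with $\|w\|=1$. We get
$\|A_B^{-1}b\|\lesssim\sqrt n$. The primal case of (R1) gives
$\|A_B^{-\rm T}c_B\|\lesssim\sqrt n$ in the same way. So
$\tau^*,\theta^*\gtrsim n^{-1/2}$.

For $i\in B$ let $y_i$ be a unit normal to the other columns of $A_B$, and put
$g_i=b\T y_i$. Then $x^*_i=\tau^*g_i/(a_i\T y_i)$. By~\eqref{eq:R1y} with
$F=\{i\}$ we have $|a_i\T y_i|\lesssim n^{-1/2}$, so $|x^*_i|\gtrsim|g_i|$. For
$i\notin B$ put $g_i=s^*_i/\|(y^*,\theta^*)\|$, so that
$|s^*_i|\ge|g_i|/\sqrt2$.

Given $(A_B,c_B)$, each $g_i$ is Gaussian with variance $\varsigma^2/n$. By
Markov's inequality, the $j$th smallest $|g_i|$ is below $t$ with probability
at most $tn^{3/2}/(\varsigma j)$. A union bound over $j=1,2,4,\dots$ finishes
the proof.
\end{proof}

Condition (R1) on one side lets us prescribe a few coordinates on the other.

\begin{lemma}\label{l:ext}
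Let $1/n\le\gamma\le1$, $|F|\le\gamma n$ and $v\in\R^F$. On either side there
is $\zeta$ supported on $I\cup F$ with $z_F=v$ and
$|\zeta|_\gamma\lesssim\|v\|$. We call it an \emph{extension} of $v$ at scale
$\gamma$.
\end{lemma}

\begin{proof}
Duality for least squares and~\eqref{eq:R1y} give
$$
 \min_w\Big(\gamma\|w\|^2+\frac{\|A_Fv+A_{B\setminus F}w\|^2}\gamma\Big)
 =\max_y\Big(2v\T A_F\T y-\gamma\|y\|^2-\frac{\|A_{B\setminus F}\T y\|^2}\gamma\Big)
 \lesssim\|v\|^2 .
$$
The primal extension has $x_F=v$, $x_{B\setminus F}=w$ and $\tau=0$. For the
dual side, pad $v$ with zeros to a vector indexed by $E=B\cup F$. The primal
case of (R1) gives
$$
 \min_y\Big(\gamma\|y\|^2+\frac{\|v+A_E\T y\|^2}\gamma\Big)
 =\max_x\Big(2v\T x-\gamma\|x\|^2-\frac{\|A_Ex\|^2}\gamma\Big)\lesssim\|v\|^2 .
$$
Take $\theta=0$, $s=v$ on $E$, and $s=-A\T y$ elsewhere.
\end{proof}

We turn to (R3). We show that a direction with small residual moves most of
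the coordinates in $S_k$, and then that it moves many of them across zero. The
first property is akin to the no-gaps delocalization of~\cite{RV}. For
$S\subset I$ put $Z_S=[A_{B\setminus S},-b]$ on the primal side and
$Z_S=[A_{B\cup S}\T,-c_{B\cup S}]$ on the dual side.

\begin{lemma}\label{l:two}
On a likely event, for both sides and all $S\subset I$ with
$10\ln n\le|S|<|I|$, the two smallest singular values of $Z_S$ satisfy
$\sigma_1\sigma_2\gtrsim(|S|/n)^3$.
\end{lemma}

\begin{proof}
We test the inverse on random vectors, as in~\cite{SST}. Below,
$c_1,c_2,\dots$ are positive absolute constants. Let $k=|S|$. The matrix
$Z=Z_S$ has $j$ columns, where $2\le j\le n$, and $j+k-1$ rows. Put
$Y=(Z\T Z)^{-1}$.

For an orthonormal pair $U=[u_1,u_2]$ we have $\det(U\T YU)=(d_1d_2)^{-2}$.
Here $d_1$ is the distance from $Zu_1$ to $Z(U^\perp)$, and $d_2$ is the
distance from $Zu_2$ to $Z(u_2^\perp)$. These subspaces have codimensions
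$k+1$ and $k$. Also
$\E\chi_k^{-(k-1)}=2^{-(k-1)/2}\sqrt\pi/\Gamma(k/2)$. Successive conditioning
and Anderson's inequality therefore give
$$
 \E\det(U\T YU)^{(k-1)/2}\le\big(c_1n/(\varsigma^2k)\big)^{k-1}.
$$
Let $X$ be an independent standard Gaussian $j\times2$ matrix. Orthonormalizing
its columns and using $\E\chi_j^{k-1}\le(2n)^{(k-1)/2}$, we get
$$
 \E\det(X\T YX)^{(k-1)/2}\le\big(2c_1n^2/(\varsigma^2k)\big)^{k-1}.
$$
On the other hand, $\det(X\T YX)\ge(\sigma_1\sigma_2)^{-2}\det(E\T X)^2$, where
$E$ holds the two leading eigenvectors of $Y$. Given $Z$, the matrix $E\T X$ is
standard Gaussian, so $\E|\det(E\T X)|^{k-1}\ge(c_2k)^{k-1}$. With $t=k/n$ we
obtain
$$
 \E(\sigma_1\sigma_2)^{-(k-1)}\le\big(c_3/(\varsigma t)^2\big)^{k-1},\qquad
 \Prob\Big\{\sigma_1\sigma_2\le\frac{\varsigma^2t^3}{2ec_3}\Big\}
 \le\Big(\frac t{2e}\Big)^{k-1}.
$$
There are at most $(e/t)^k$ sets of size $k$, and together they contribute at
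most $en2^{1-k}$. Now sum over $k$ and the two sides.
\end{proof}

Apply Lemma~\ref{l:near} for $k=1,2,4,\dots$, with $\varepsilon$ a small
multiple of $\delta/\ln n$. On a likely event we get, on both sides,
\begin{equation}\label{eq:near}
 |z^*_i|\lesssim k\,n^{-3/2}\qquad\mbox{for all $i\in S_k$ and
 $k\le\varepsilon\alpha n/2$.}
\end{equation}
Let $\mathcal G$ be the intersection of all the events introduced so far.

\begin{lemma}\label{l:spread}
There is $K_1\lesssim1$ such that the following holds on $\mathcal G$. Let
$K_1\le k\le n/K_1$ and $t=k/n$. If a unit vector $\zeta\perp\zeta^*$ is
supported on $I$ and $\|r(\zeta)\|\le t/K_1$, then
$|z_i|\ge1/(K_1\sqrt n)$ for at least $0.9k$ indices $i\in S_k$.
\end{lemma}

\begin{proof}
Otherwise some $S\subset S_k$ of size $\lceil k/10\rceil$ has
$\|z_S\|\le\sqrt t/K_1$. By~\eqref{eq:near}, $\|z^*_S\|\lesssim t^{3/2}$.
Subtract from $\zeta$ and $\zeta^*$ extensions of $z_S$ and $z^*_S$ at scale
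$t$. This moves each of them by $\lesssim1/K_1$. For large $K_1$ we obtain two
almost orthonormal vectors supported on $I\setminus S$, with residuals
$\lesssim t/K_1$ and $\lesssim t^2$.

On the primal side, comparing the area they span with that of their images
shows that $Z_S$ has $\sigma_1\sigma_2\lesssim t^3/K_1$. On the dual side the
same follows for their parts $\eta=(y,\theta)$, because
$\|Z_S\eta\|\le\|r(q)\|$ and $\|q\|\le2\|\eta\|+\|r(q)\|$ on their span. For
large $K_1$ this contradicts Lemma~\ref{l:two}.
\end{proof}

The signs of $z^*$ on $S_k$ are not independent of the directions with small
residual. But they can be changed at will by a very small change of the data,
and this is enough.

\begin{lemma}\label{l:signs}
There is $K_2\lesssim1$ such that the following holds on $\mathcal G$
intersected with a likely event. Let $K_2\le k\le n/K_2$ and $t=k/n$. If a
unit vector $\zeta\perp\zeta^*$ is supported on $I$ and
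$\|r(\zeta)\|\le t/K_2$, then
$$
 \sign(z^*_i)\,z_i\le-1/(K_1\sqrt n)
$$
for at least $k/100$ indices $i\in S_k$.
\end{lemma}

\begin{proof}
Hidden exponents may depend on $K_1$ but not on $K_2$. Fix $B$, $k$ and the
side. Let $\mathcal B$ be the set of matrices $M$ for which $\mathcal G$ holds
and the conclusion fails.

For $\omega\in\{-1,1\}^k$ we define a matrix $M^\omega$. Its vector $z^*$ will
be that of $M$, with the entries in $S_k$, listed by increasing index,
multiplied by $\omega$. On the primal side let $\eta=(x^*_B,\tau^*)$ and let
$\eta^\omega$ be $\eta$ with these signs changed. Let $O$ be the rotation of the
plane spanned by $\eta$ and $\eta^\omega$ that takes the first to the second.
Replace $[A_B,-b]$ by $[A_B,-b]O\T$. On the dual side, reflect each column
$(a_i,-c_i)$ whose sign is to change in the hyperplane $(y^*,\theta^*)^\perp$.

The map $M\mapsto M^\omega$ preserves $S_k$. It also preserves the
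\emph{centered} Gaussian law. On the primal side this is because that law is
rotation invariant and $\eta\mapsto\eta^\omega$ preserves the uniform measure
on the hemisphere. On the dual side, given $(A_B,c_B)$, the map is a piecewise
orthogonal involution.

If $M^\omega\in\mathcal B$, then $M^\omega-M$ has rank at most $2$ and,
by~\eqref{eq:near},
\begin{equation}\label{eq:move}
 \|M^\omega-M\|\lesssim\|z^*_{S_k}\|\lesssim t^{3/2}\le t/\sqrt{K_2}.
\end{equation}
The density $\psi$ of the law of $M$ with respect to the centered law is
proportional to $\exp(n\tr(\bar M\T M)/\varsigma^2)$. Since $nt=k$, for large
$K_2$ we get $\psi(M^\omega)\le e^{k/100}\psi(M)$. Changing variables and
averaging over $\omega$,
\begin{equation}\label{eq:transport}
 \Prob(\mathcal B)\le e^{k/100}\,2^{-k}\,
 \sup_M\#\{\omega:M^\omega\in\mathcal B\}.
\end{equation}

To bound the count, fix $M$ and one $\omega_0$ with
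$M^{\omega_0}\in\mathcal B$. Let $r_0$ be the residual map of $M^{\omega_0}$ on
the vectors supported on $I$. Let $V$ be the span of its right singular vectors
with singular value at most $t/(100K_1)$, including its kernel. By
Lemma~\ref{l:spread}, no nonzero vector of $V$ is orthogonal to that kernel and
vanishes on $S_{\lceil k/100\rceil}$. Hence $\dim V\le k/50$.

Let $M^\omega\in\mathcal B$, and let $\zeta$ witness the failure of the
conclusion for $M^\omega$. By Lemma~\ref{l:spread}, for at least $0.89k$ indices
$i\in S_k$ the entry $z_i$ has modulus at least $1/(K_1\sqrt n)$ and has the
sign of the entry $z_i^*$ belonging to $M^\omega$. By~\eqref{eq:move},
$\|r_0(\zeta)\|\lesssim t/\sqrt{K_2}$. So the component $\zeta'$ of $\zeta$
orthogonal to $V$ satisfies
$$
 \|\zeta'\|\lesssim1/\sqrt{K_2},\qquad \|r_0(\zeta')\|\lesssim t/\sqrt{K_2}.
$$
By (R1) for $M^{\omega_0}$, $\|z'_{S_k}\|^2\lesssim t/K_2$. For large $K_2$, at
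most $k/100$ entries of $z'_{S_k}$ have modulus at least $1/(K_1\sqrt n)$.

The sign pattern that $\omega$ prescribes on $S_k$ therefore agrees in at least
$0.88k$ places with that of a vector of $V$, which we may take to be generic.
The coordinate hyperplanes of $S_k$ cut $V$ into at most
$\sum_{j\le k/50}\binom kj\le2^{0.15k}$ regions. A Hamming ball of radius
$0.12k$ has at most $2^{0.53k}$ points. So the count in~\eqref{eq:transport} is
at most $2^{0.68k}$, and $\Prob(\mathcal B)\le2^{-k/4}$. Sum over $k\ge K_2$ and
the two sides.
\end{proof}

We now restore the signs, so that $B$ is optimal and $z^*\ge0$.

\begin{lemma}\label{l:R3}
On the intersection of the events above, {\rm(R3)} holds with
$\kappa\lesssim1$.
\end{lemma}

\begin{proof}
Let $\|\zeta\|=1$, $z\ge0$, $\|r(\zeta)\|\le\rho^2$ and $\ell(\zeta)\le\rho^3$.
We may assume that $\rho$ is below any fixed negative power of $\kappa_0$, since
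otherwise (R3) is trivial. Write $\zeta=\lambda\zeta^*+\Delta$ with
$\Delta\perp\zeta^*$, and put $D=\|\Delta\|$. It suffices to prove that
$D\lesssim\rho$. Indeed, $|\lambda|$ is then within $D^2$ of $1$, and
$\lambda>0$ because $0\le z\T z^*\le\lambda\|z^*\|^2+D$ and $\|z^*\|\gtrsim1$ by
(R2).

Suppose first that $\rho\le1/n$. By (R2),
$\|z_{I^c}\|_1\lesssim\rho^3n^{3/2}$. Subtract from $\zeta$ an extension, at
scale $1/n$, of each coordinate outside $I$. This moves $\zeta$ by
$\lesssim\rho^3n^2\le\rho$ and leaves a vector supported on $I$ with residual
$\lesssim\rho^2$. Its distance to the line of $\zeta^*$ is
$\lesssim\|A_B^{-1}\|\rho^2\lesssim\rho$, as required.

Now let $\rho>1/n$ and $k_0=\lceil\rho n\rceil$. We split $I^c$ into blocks as
in~\cite{CRT}. Let $F_0$ hold the $k_0$ indices of $I^c$ with the smallest
$\xi^*_i$. Arrange the other indices of $I^c$ by decreasing $z_i$ into blocks
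$F_1,F_2,\dots$ of size $k_0$, the last possibly smaller. On these blocks
$\xi_i^*\gtrsim\rho/\sqrt n$ by (R2). Hence
$$
 \sum_{j\ge2}\|z_{F_j}\|\le k_0^{-1/2}\sum_{j\ge1}\|z_{F_j}\|_1\lesssim\rho^{3/2}.
$$
For $j\ge2$ let $\zeta^j$ extend $z_{F_j}$ at scale $2k_0/n$. Then
$\Delta-\sum_{j\ge2}\zeta^j$ is supported on $I\cup F_0\cup F_1$, and (R1) gives
$$
 \|z_{F_0\cup F_1}\|\lesssim\sqrt\rho\,(D+\rho).
$$

Suppose that $D\ge K^3\rho$, where $K$ is a large power of $\kappa_0$ on which
hidden exponents do not depend. Put $k=\lceil K^2\rho n\rceil$ and $t=k/n$. Then
$t\le2D/K$ and $K_2\le k\le n/K_2$. Let $\zeta^1$ extend $z_{F_0\cup F_1}$ at
the larger scale $t$. Since $|\cdot|_t\le\sqrt{t/\gamma}\,|\cdot|_\gamma$ for
$\gamma\le t$,
\begin{equation}\label{eq:sum}
 \sum_{j\ge1}|\zeta^j|_t\lesssim\sqrt\rho\,D+\sqrt t\,\rho\lesssim\sqrt t\,D/K .
\end{equation}
Write
$$
 \zeta=\tilde\zeta+\lambda'\zeta^*+\sum_{j\ge1}\zeta^j,\qquad
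 \tilde\zeta\perp\zeta^* .
$$
Then $\tilde\zeta$ is supported on $I$. By~\eqref{eq:sum} we have
$\|\tilde\zeta\|\ge D/2$, $|\lambda'|\le2$ and
$\|r(\tilde\zeta)\|\lesssim tD/K$. Lemma~\ref{l:signs} shows that the negative
part of $\tilde z_{S_k}$ has norm $\gtrsim\sqrt tD$.

The other terms are too small to cancel it. By~\eqref{eq:near},
$\|z^*_{S_k}\|\lesssim t^{3/2}\lesssim\sqrt tD/K$. Applying (R1) at scale $2t$ to
each $\zeta^j$ and using~\eqref{eq:sum},
$\sum_j\|z^j_{S_k}\|\lesssim\sqrt tD/K$. For large $K$ this contradicts
$z\ge0$. Hence $D<K^3\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Divide $d$ by $10\Lambda\sigma\sqrt n$, which does not change its optimal
basis. By Lemma~\ref{l:group}, the conditional law of $d$ is the one studied in
this subsection. We have used fewer than twenty likely events. So, by
Lemmas~\ref{l:R1}, \ref{l:R2} and~\ref{l:R3}, with probability at least
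$1-\delta$ the scaled triple is $\kappa$-regular for $\kappa=\kappa_0^{C_2}$,
where $C_2\ge1$ is absolute. Take $C\ge C_1C_2$, large enough for the estimates
of this subsection. Then $\ln n\le\kappa\le n^{1/C_1}$, and the algorithm of
Theorem~\ref{th:det} finds the optimal basis in at most $\kappa^{C_1}\le Q$
steps.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{AM} I.~Adler and N.~Megiddo.
A simplex algorithm whose average number of steps is bounded between two
quadratic functions of the smaller dimension. {\em J. ACM}, 32, 1985.

\bibitem{And} T.W.~Anderson.
The integral of a symmetric unimodal function over a symmetric convex set and
some probability inequalities. {\em Proc. Amer. Math. Soc.}, 6, 1955.

\bibitem{AJPY} K.M.~Anstreicher, J.~Ji, F.A.~Potra and Y.~Ye.
Probabilistic analysis of an infeasible-interior-point algorithm for linear
programming. {\em Math. Oper. Res.}, 24, 1999.

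\bibitem{CRT} E.J.~Cand\`es, J.~Romberg and T.~Tao.
Stable signal recovery from incomplete and inaccurate measurements.
{\em Comm. Pure Appl. Math.}, 59, 2006.

\bibitem{CC1} D.~Cheung and F.~Cucker.
Solving linear programs with finite precision: I. Condition numbers and random
programs. {\em Math. Program.}, 99:175--196, 2004.

\bibitem{CC3} D.~Cheung and F.~Cucker.
Solving linear programs with finite precision: III. Sharp expectation bounds.
arXiv:1105.2169, 2011.

\bibitem{Csanky} L.~Csanky.
Fast parallel matrix inversion algorithms. {\em SIAM J. Comput.}, 5, 1976.

\bibitem{DMS} J.-P.~Dedieu, G.~Malajovich and M.~Shub.
On the curvature of the central path of linear programming theory.
{\em Found. Comput. Math.}, 5, 2005.

\bibitem{DLR} D.~Dobkin, R.J.~Lipton and S.~Reiss.
Linear programming is log-space hard for P. {\em Inform. Process. Lett.}, 8,
1979.

\bibitem{DST} J.~Dunagan, D.A.~Spielman and S.-H.~Teng.
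Smoothed analysis of condition numbers and complexity implications for linear
programming. {\em Math. Program.}, 126, 2011.

\bibitem{JKZ} S.~Jiang, R.~Kyng and G.~Z\"ocklein.
Solving linear programs in truly matrix multiplication time.
arXiv:2612.24403, 2026.

\bibitem{LS} Y.T.~Lee and A.~Sidford.
Path finding I: Solving linear programs with
$\tilde O(\sqrt{\rm rank})$ linear system solves. arXiv:1312.6677, 2013.

\bibitem{Rock} R.T.~Rockafellar.
Augmented Lagrangians and applications of the proximal point algorithm in convex
programming. {\em Math. Oper. Res.}, 1, 1976.

\bibitem{RV} M.~Rudelson and R.~Vershynin.
No-gaps delocalization for general random matrices.
{\em Geom. Funct. Anal.}, 26, 2016.

\bibitem{SST} A.~Sankar, D.A.~Spielman and S.-H.~Teng.
Smoothed analysis of the condition numbers and growth factors of matrices.
{\em SIAM J. Matrix Anal. Appl.}, 28, 2006.

\bibitem{Todd} M.J.~Todd.
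Polynomial expected behavior of a pivoting algorithm for linear complementarity
and linear programming problems. {\em Math. Program.}, 35, 1986.

\bibitem{XZ} L.~Xiao and T.~Zhang.
A proximal-gradient homotopy method for the sparse least-squares problem.
{\em SIAM J. Optim.}, 23, 2013.

\bibitem{Xiong} Z.~Xiong.
High-probability polynomial-time complexity of restarted PDHG for linear
programming. arXiv:2501.00728, 2025.

\bibitem{Ye} Y.~Ye.
Toward probabilistic analysis of interior-point algorithms for linear
programming. {\em Math. Oper. Res.}, 19, 1994.

\end{thebibliography}
}

\end{document}
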